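\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}

\title{Entropy of Graphon Random Graphs:\\
Concavity per Vertex and a Classification of Growth Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H_n$ be the Shannon entropy of the labelled $n$-vertex random graph generated by a graphon. The ratio $H_n/\binom n2$ converges to the graphon entropy, but this limit leaves open which sequences $H_n$ can occur. We prove that the entropy per vertex, $H_n/n$, is a concave function of $n$ for every graphon, with no regularity assumption. We then show that, up to a factor $1+o(1)$, concavity is the only constraint on growth besides the trivial bound of one bit per pair of vertices. We also determine all possible rates of convergence to the graphon entropy, for each value of that entropy below its maximum. For mixtures of graphons and growth faster than $n\log n$, the exact condition is a different one: concavity in the number of pairs. The concavity theorem follows from an information inequality for any finite system of variables that each depend on at most two independent sources and on private noise.
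\end{abstract}

\section{Introduction}

The information carried by a random network grows as vertices are added, and the manner of this growth reflects the mechanism behind the network. Independent edges contribute a quadratic amount, community labels a linear amount, and positions in a Euclidean space typically an amount of order $n\log n$. A theory of network complexity should say which behaviours are possible, and how much the entropy at one size determines about the entropy at another.

For stationary sequences the basic law is due to Shannon~\cite{shannon}: the entropy of a block is concave in its length, and its increments decrease to the entropy rate. For the random graph generated by a graphon $W$, the counterpart of the entropy rate is the graphon entropy $\HH(W)$. Aldous~\cite{aldous85} and Janson~\cite{janson} showed that the entropy $H_n$ of the $n$-vertex graph satisfies
\begin{equation}\label{eq:AJ}
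H_n=\binom n2\HH(W)+o(n^2).
\end{equation}
Skeja and Olhede~\cite{SO} proposed $\HH(W)$ as a measure of network complexity and developed estimators for it. Equation~\eqref{eq:AJ} is what ties their measure to the information in a finite network. Its error term is the information that the network carries about the latent positions of its vertices, and when $W$ is $\{0,1\}$-valued it is the whole entropy. Hatami and Norine~\cite{HN} showed that this term can exceed any prescribed subquadratic rate. Ackerman, Freer and Patel~\cite{AFP} extended their result to relational structures and asked for a characterization of the functions that can occur as entropy functions. We answer the asymptotic form of this question for graphon models.

\textbf{Contributions.} Our main result, Theorem~\ref{thm:concave}, is that
\[
n\longmapsto H_n/n\quad\text{is concave for every graphon.}
\]
This holds at every finite $n$, with no error term. It yields a decreasing sequence of upper bounds on $\HH(W)$ that starts at the Erd\H{o}s--R\'enyi entropy, depends only on small subgraph densities, and converges to $\HH(W)$.

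We then prove a converse. A positive sequence $F(n)$ is asymptotic to the entropy of a graphon random graph if and only if $F(n)/n$ is asymptotic to a nonnegative concave sequence whose limiting slope is at most $\frac12\log2$. For any prescribed value $\HH(W)<\log 2$, the nonzero error terms that occur in~\eqref{eq:AJ} are, up to a factor $1+o(1)$, exactly the sequences $nf(n)$ with $f$ concave, eventually positive and sublinear (Theorem~\ref{thm:class}). If edges carry one of $q$ colours and $q\to\infty$, the converse also holds at finite sizes (Theorem~\ref{thm:colour}).

Finally, we consider general exchangeable graphs, which are mixtures of graphon models. For growth faster than $n\log n$ we obtain a second, strictly larger, class of rates (Theorem~\ref{thm:mix}). The global variable in the Aldous--Hoover representation therefore changes the answer.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:concave} states the concavity theorem and the inequality behind it. Section~\ref{sec:class} contains the classification results, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} lists what remains open. Proofs are in the appendices.

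\subsection{Related Work}

\subsubsection{Entropy of Graphon Models}
Hatami, Janson and Szegedy~\cite{HJS} related graphon entropy to the number of graphs in a hereditary class. For the error term in~\eqref{eq:AJ}, Hatami and Norine~\cite{HN} constructed, for each $\alpha(n)\to0$, a $\{0,1\}$-valued graphon with $H_n=\Omega(\alpha(n)n^2)$. They also proved that $H_n=O(n\log n)$ for limits of random-free hereditary classes. Their construction and its extension in~\cite{AFP} are the closest earlier work. Both give lower bounds on growth, whereas a classification needs exact asymptotics and a matching obstruction. Our construction shares with theirs the use of infinitely many pieces that become visible at different scales.

Upper bounds on the error term are known for particular families. It is $O(n)$ for stochastic block models~\cite{abbe}, and $O(n\log n)$ for random geometric graphs~\cite{VCB} and for graphons that are H\"older on finitely many polytopes~\cite{LM}. The entropy of the isomorphism class was studied for Erd\H{o}s--R\'enyi graphs in~\cite{CS}.

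\subsubsection{Information Inequalities}
Arguments of Han's type~\cite{han} show that $H_n/n$ is nondecreasing and that $H_n$ is concave as a function of $\binom n2$. Section~\ref{sec:examples} exhibits a growth rate with both properties that no graphon attains. Our proof of the stronger inequality uses two known tools. One is the tensorization of entropy for product measures; see~\cite[Chapter~4]{BLM}, and~\cite{CMT} for dependent measures. The other is the device of adjoining conditionally independent copies of random variables, introduced by Zhang and Yeung~\cite{ZY}. We apply that device once for each vertex, in a sweep of a Gibbs sampler. Entropy inequalities for small systems with independent latent sources have also been studied in causal inference~\cite{CLG,WC}. To our knowledge, Theorems~\ref{thm:concave} and~\ref{thm:pair} are new.

\section{Notation and Background}\label{sec:background}

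Logarithms are natural, $\NN=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. For random variables, $\HH$ denotes Shannon entropy and $\II$ mutual information. We write $h(p)=-p\log p-(1-p)\log(1-p)$, and $a_n\sim b_n$ when $a_n/b_n\to1$. A sequence is \emph{concave} if its increments are nonincreasing. A nonnegative concave sequence on $\NN$ is nondecreasing, because a single negative increment would drive it to $-\infty$.

\subsection{Graphon models}

\begin{definition}[Graphon random graph]
A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$. Given these variables, the graph $G(n,W)$ on $[n]$ contains each edge $uv$ independently with probability $W(\xi_u,\xi_v)$.
\end{definition}

A \emph{$q$-coloured graphon} takes values in the probability distributions on $[q]$, and the pair $uv$ receives a colour drawn from $W(\xi_u,\xi_v)$. Ordinary graphons are the case $q=2$.

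A random graph on $\NN$ is \emph{exchangeable} if its law is invariant under permutations of the vertices. By the Aldous--Hoover theorem~\cite{aldous81,hoover}, these are exactly the mixtures of graphon models, in which $W$ is first drawn at random.

\subsection{Graph entropy and graphon entropy}

\begin{definition}
The graphon entropy is $\HH(W)=\iint h(W(x,y))\,\mathrm{d}x\,\mathrm{d}y$. The entropy of the graph, the entropy per vertex and the excess entropy are
\[
H_n(W)=\HH(G(n,W)),\qquad \psi_n(W)=\frac{H_n(W)}{n},\qquad R_n(W)=H_n(W)-\binom n2\HH(W).
\]
\end{definition}

We use $H_n$ and $\psi_n$ for coloured graphons too, and omit $W$ when it is clear. Note that $H_1=0$. Since the edges are conditionally independent, $R_n=\II(\xi_1,\dots,\xi_n;G(n,W))\ge0$.

\begin{theorem}[Aldous~\cite{aldous85}; Janson~{\cite[Theorem D.5]{janson}}]\label{thm:AJ}
For every graphon, $R_n(W)=o(n^2)$.
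\end{theorem}

\section{Concavity of the Entropy per Vertex}\label{sec:concave}

\begin{theorem}\label{thm:concave}
For every graphon, and for every $q$-coloured graphon, the sequence $\psi_n=H_n/n$ is nondecreasing and concave:
\[
\frac{H_{n+1}}{n+1}+\frac{H_{n-1}}{n-1}\le 2\,\frac{H_n}{n}\qquad(n\ge2).
\]
\end{theorem}
\begin{proof}
See Appendix A.2.
\end{proof}

The theorem applies in particular to a scaled graphon $\rho W$, for each fixed $\rho\in(0,1]$. It is the symmetric case of an inequality that needs no exchangeability.

\subsection{An Inequality for Pair Systems}

\begin{definition}[Pair system]
Let $V$ be a finite set, and let $e$ range over the subsets of $V$ of size one or two. A pair system is a family $X=(X_e)$ of finitely-valued random variables of the form
\[
X_e=\varphi_e\big((\xi_v)_{v\in e},\zeta_e\big),
\]
where the $\varphi_e$ are measurable and all the variables $\xi_v$ and $\zeta_e$ are mutually independent. For $S\subseteq V$, put $X[S]=(X_e)_{e\subseteq S}$ and $g(S)=\HH(X[S])$.
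\end{definition}

We write $V-v$ for $V\setminus\{v\}$.

\begin{theorem}\label{thm:pair}
Every pair system on $V=[n]$, $n\ge3$, satisfies
\begin{equation}\label{eq:pair}
\binom{n-1}{2}\,g(V)+\sum_{u<v}g(V-u-v)\ \le\ (n-2)\sum_{v}g(V-v).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix A.1.
\end{proof}

Pair systems include directed, multilayer and vertex-marked networks. They also include the $n\times n$ corner of a finitely-valued array $\varphi(\alpha_i,\beta_j,\zeta_{ij})$ with independent uniform arguments, on taking $\xi_v=(\alpha_v,\beta_v)$. Whenever $g(S)$ depends only on $|S|$, inequality~\eqref{eq:pair} gives concavity of the entropy per vertex.

The proof visits the vertices in order and redraws the edges at each one from their conditional law given all other edges. Every edge then has an initial, an intermediate and a final value. The difficulty is that the initial and final graphs need not be independent. Tensorization splits their mutual information into one term per vertex, and each term combines with the entropy of the intermediate edges at that vertex into a quantity that the chain rule controls.

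\subsection{Monotone Approximation of Graphon Entropy}

Define
\[
E_m(W)=2\left(\frac{H_{m+1}}{m+1}-\frac{H_m}{m}\right),\qquad m\ge1.
\]
These numbers play the part of Shannon's conditional block entropies.

\begin{cor}\label{cor:approx}
Let $W$ be a graphon with edge density $p=\iint W$.
\begin{enumerate}
\item[(i)] We have $h(p)=E_1\ge E_2\ge\cdots$ and $E_m\to\HH(W)$.
\item[(ii)] For $n\ge2$, the ratio $H_n/\binom n2$ is the average of $E_1,\dots,E_{n-1}$.
\item[(iii)] For all $m,n\ge1$, we have $H_n\le \frac nm H_m+\frac12 n(n-m)E_m$.
\item[(iv)] If $W$ is block-constant, then $E_m-\HH(W)=o(1/m)$. In contrast, $H_n/\binom n2-\HH(W)=\Omega(1/n)$ unless $W$ is almost everywhere constant.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix A.2.
\end{proof}

The first term $E_1$ is the target of the constant-graphon estimator in~\cite{SO}. The term $E_m$ is a continuous function of the induced subgraph densities on $m+1$ vertices, and the subgraph frequencies of $G(n,W)$ converge to these densities~\cite{LS}. So for fixed $W$ and $m$, the upper bound $E_m$ can be estimated consistently from one network, without smoothness and without clustering the vertices.

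\section{Classification of Entropy Growth Rates}\label{sec:class}

We now show that concavity is sufficient as well as necessary. Throughout this section, $F$ is a sequence of positive numbers.

\subsection{Graphs Generated by a Single Graphon}

\begin{theorem}\label{thm:class}
Let $0\le\theta<\log2$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a graphon $W$ with $\HH(W)=\theta$ and $R_n(W)\sim F(n)$.
\item[(ii)] $F(n)\sim nf(n)$ for some concave $f:\NN\to[0,\infty)$ with $f(n)=o(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix B.2.
\end{proof}

The excluded value $\theta=\log2$ forces $W=1/2$ almost everywhere, and then $R_n=0$. Below that value, the graphon entropy places no restriction on the asymptotics of the excess entropy.

\begin{cor}\label{cor:growth}
There is a graphon with $H_n(W)\sim F(n)$ if and only if $F(n)\sim nf(n)$ for some concave $f:\NN\to[0,\infty)$ with $\lim f(n)/n\le\frac12\log2$. If this limit is zero, $W$ can be taken $\{0,1\}$-valued.
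\end{cor}
\begin{proof}
See Appendix B.2.
\end{proof}

For example, $cn^\beta(\log n)^\kappa$ is attained for all $c>0$, $1<\beta<2$ and $\kappa\in\mathbb R$. So are $cn\log\log n$ and $cn^2/\log\log n$.

\subsection{Finite Sizes and Many Colours}

When the number of colours is large, no further constraint appears even at small $n$.

\begin{theorem}\label{thm:colour}
Let $N\ge2$ and $a_1,\dots,a_N\in\mathbb R$. There are $q$-coloured graphons $W_q$ with
\[
\lim_{q\to\infty}\frac{H_n(W_q)}{\log q}=a_n\qquad(1\le n\le N)
\]
if and only if $a_1=0$, $a_2\le1$, and $a_n/n$ is nondecreasing and concave on $[N]$.
\end{theorem}
\begin{proof}
See Appendix B.3.
\end{proof}

Hence every homogeneous linear inequality in $H_1,\dots,H_N$ that holds for all coloured graphons follows from $H_1=0$ and Theorem~\ref{thm:concave}.

\subsection{Mixtures of Graphons}

For an exchangeable random graph on $\NN$, let $H_n$ be the entropy of its restriction to $[n]$.

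\begin{theorem}\label{thm:mix}
Suppose that $F(n)/(n\log n)\to\infty$. There is an exchangeable random graph with $H_n\sim F(n)$ if and only if $F(n)\sim\Phi\big(\binom n2\big)$ for some concave $\Phi:[0,\infty)\to[0,\infty)$ with $\lim_{x\to\infty}\Phi(x)/x\le\log2$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The entropy of the isomorphism class of the graph lies between $H_n-\log n!$ and $H_n$. When $F(n)/(n\log n)\to\infty$, Corollary~\ref{cor:growth} and Theorem~\ref{thm:mix} therefore hold for unlabelled graphs as well.

\section{Examples}\label{sec:examples}

\subsection{An Oscillating Growth Rate}

For $|a|<1$, let
\[
F_a(n)=n^{3/2}\big(1+a\sin(2\log n)\big).
\]
Then $F_a(n)=nf(n)=\Phi(n^2)$, where $f(x)=x^{1/2}(1+a\sin(2\log x))$ and $\Phi(x)=x^{3/4}(1+a\sin(\log x))$. Differentiation gives, for a constant phase $\beta$,
\[
f''(x)=-\tfrac14x^{-3/2}\big(1+17a\sin(2\log x)\big),\qquad
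\Phi''(x)=-\tfrac1{16}x^{-5/4}\big(3+5\sqrt{17}\,a\sin(\log x+\beta)\big).
\]
Each of $f$ and $\Phi$ is multiplied by a constant when $x$ is multiplied by $e^{2\pi}$. If either is asymptotic to a concave function, it is therefore a pointwise limit of concave functions, and so is concave itself. Corollary~\ref{cor:growth} and Theorem~\ref{thm:mix} now give two exact thresholds:
\begin{itemize}
\item a single graphon attains $F_a$ if and only if $|a|\le1/17$;
\item an exchangeable random graph attains $F_a$ if and only if $|a|\le3/(5\sqrt{17})$.
\end{itemize}
At $a=1/10$, the sequence $F_a(n)/n$ is increasing and $F_a$ is concave in $n^2$. This rate is attained by a mixture of graphons and by no single graphon.

\subsection{A Planted Clique}

Let $W$ be the indicator of $[0,\frac12]^2$, so that $\HH(W)=0$. The graph is a clique on a uniformly random subset of $[n]$. The $n+1$ subsets of size at most one all give the empty graph, so
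\[
H_n=n\log2-(n+1)2^{-n}\log(n+1).
\]
Here $E_m$ tends to zero exponentially fast, while the entropy per pair is of order $1/m$. Table~\ref{tab} lists the first values.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$m$ & 1 & 2 & 3 & 4 & 5\\
\midrule
$H_{m+1}/\binom{m+1}{2}$ & 0.811 & 0.667 & 0.546 & 0.452 & 0.380\\
$E_m$ & 0.811 & 0.522 & 0.304 & 0.169 & 0.092\\
\bottomrule
\end{tabular}
\caption{Two upper bounds on $\HH(W)=0$, in bits, both computed from subgraphs on $m+1$ vertices.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The entropy per vertex of a graphon random graph is concave, and the graphon entropy is twice its limiting slope. This one law accounts for all asymptotic growth rates of the entropy, and for all rates of convergence to the graphon entropy.

Three questions are not settled here. We do not describe the exact finite sequences $(H_1,\dots,H_N)$ that occur with two colours. For mixtures, we do not classify rates for which $F(n)/(n\log n)$ fails to tend to infinity. Finally, our proof uses that each edge has two endpoints. For $r$-uniform hypergraphs generated from independent sources, the natural conjecture is that $H_n/n$ is a concave function of $\binom{n-1}{r-1}$.

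\begin{thebibliography}{99}
\small
\bibitem{abbe} E.~Abbe. Graph compression: the effect of clusters. In \emph{54th Annual Allerton Conference on Communication, Control, and Computing} (2016).
\bibitem{AFP} N.~Ackerman, C.~Freer and R.~Patel. The entropy function of an invariant measure. arXiv:1809.02290.
\bibitem{aldous81} D.~J. Aldous. Representations for partially exchangeable arrays of random variables. \emph{J. Multivariate Anal.} 11 (1981).
\bibitem{aldous85} D.~J. Aldous. Exchangeability and related topics. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII}, Lecture Notes in Math. 1117, Springer (1985).
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press (2013).
\bibitem{CMT} P.~Caputo, G.~Menz and P.~Tetali. Approximate tensorization of entropy at high temperature. \emph{Ann. Fac. Sci. Toulouse Math.} 24 (2015).
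\bibitem{CLG} R.~Chaves, L.~Luft and D.~Gross. Causal structures from entropic information: geometry and novel scenarios. \emph{New J. Phys.} 16 (2014).
\bibitem{CS} Y.~Choi and W.~Szpankowski. Compression of graphical structures: fundamental limits, algorithms, and experiments. \emph{IEEE Trans. Inform. Theory} 58 (2012).
\bibitem{han} T.~S. Han. Nonnegative entropy measures of multivariate symmetric correlations. \emph{Information and Control} 36 (1978).
\bibitem{HJS} H.~Hatami, S.~Janson and B.~Szegedy. Graph properties, graph limits, and entropy. \emph{J. Graph Theory} 87 (2018).
\bibitem{HN} H.~Hatami and S.~Norine. The entropy of random-free graphons and properties. \emph{Combin. Probab. Comput.} 22 (2013).
\bibitem{hoover} D.~N. Hoover. Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study (1979).
\bibitem{janson} S.~Janson. \emph{Graphons, Cut Norm and Distance, Couplings and Rearrangements}. New York J. Math. Monographs 4 (2013).
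\bibitem{LM} C.~Loehde-Woolard and F.~G. Meyer. Explicit bounds on the entropy of piecewise H\"older graphon models. arXiv:2608.26501.
\bibitem{LS} L.~Lov\'asz and B.~Szegedy. Limits of dense graph sequences. \emph{J. Combin. Theory Ser. B} 96 (2006).
\bibitem{shannon} C.~E. Shannon. A mathematical theory of communication. \emph{Bell System Tech. J.} 27 (1948).
\bibitem{SO} A.~Skeja and S.~C. Olhede. Entropy of exchangeable random graphs. arXiv:2302.01856.
\bibitem{VCB} P.~K. Vippathalla, J.~P. Coon and M.-A. Badiu. On the entropy of a random geometric graph. arXiv:2601.10778.
\bibitem{WC} M.~Weilenmann and R.~Colbeck. Non-Shannon inequalities in the entropy vector approach to causal structures. \emph{Quantum} 2 (2018).
\bibitem{ZY} Z.~Zhang and R.~W. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inform. Theory} 44 (1998).
\end{thebibliography}

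\appendix
\setcounter{section}{1}\setcounter{equation}{0}

\section*{A.1\quad Proof of Theorem~\ref{thm:pair}}

We first check that a pair system inherits the tensorization property of its independent sources.

\begin{lemma}\label{lem:tensor}
Let $X'$ have the law of a pair system on $V=[n]$, and let $U$ be any finitely-valued random variable defined jointly with $X'$. Then
\[
\II(U;X')\le\sum_{v}\II\big(U;X'\,\big|\,X'[V-v]\big).
\]
\end{lemma}

\begin{proof}
Both sides depend only on the joint law of $(U,X')$. We may therefore take $X'=X$, built from its sources, and draw $U$ from its conditional law given $X$ using fresh randomness. Put $\omega_v=(\xi_v,(\zeta_e)_{\min e=v})$ and $\omega_{-v}=(\omega_w)_{w\ne v}$. The $\omega_v$ are independent, $X[V-v]$ is a function of $\omega_{-v}$, and $\II(U;\omega)=\II(U;X)$. By the chain rule and independence,
\[
\II(U;\omega)=\sum_v\II(\omega_v;U,\omega_1,\dots,\omega_{v-1})
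\le\sum_v\II(\omega_v;U,\omega_{-v})
=\sum_v\big[\II(U;\omega)-\II(U;\omega_{-v})\big].
\]
By data processing, the $v$th term on the right is at most $\II(U;X)-\II(U;X[V-v])$, which equals $\II(U;X\mid X[V-v])$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Define the first and second differences
\[
D_v=g(V)-g(V-v),\qquad S_{uv}=g(V)-g(V-u)-g(V-v)+g(V-u-v).
\]
Since $\binom n2-(n-1)=\binom{n-1}2$, inequality~\eqref{eq:pair} is equivalent to
\begin{equation}\label{eq:goal}
\sum_{u<v}S_{uv}\le\sum_vD_v-g(V).
\end{equation}

\emph{Step 1: the sweep.} Let $P$ be the law of $X$, and draw $X^0$ from $P$. For $w=1,\dots,n$, construct $X^w$ as follows. Keep $X^w[V-w]=X^{w-1}[V-w]$. Then, using fresh randomness, draw
\[
T_w=(X^w_e)_{e\ni w}
\]
from its conditional law under $P$ given $X^w[V-w]$. By induction, every $X^w$ has law $P$. The record of the sweep is $Z=(X^0,T_1,\dots,T_n)$, and the chain rule gives
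\begin{equation}\label{eq:HZ}
\HH(Z)=g(V)+\sum_wD_w.
\end{equation}

For $u<v$, the coordinate $uv$ appears three times in $Z$. Its initial value is in $X^0$, its intermediate value $X^u_{uv}$ is in $T_u$, and its final value $X^v_{uv}=X^n_{uv}$ is in $T_v$. A singleton coordinate has only an initial and a final value. Put
\[
B_u=(X^u_{uv})_{v>u},\qquad C_u=(X^n_e)_{e\ni u},\qquad B=(B_1,\dots,B_n).
\]
Then $Z$ is a rearrangement of $(X^0,B,X^n)$.

For $w>u$, let $T_w^{(u)}$ be $T_w$ with the coordinate $uw$ deleted, and put
\begin{equation}\label{eq:Y}
Y_u=\big(X^0,\ T_1,\dots,T_{u-1},\ T^{(u)}_{u+1},\dots,T^{(u)}_n\big).
\end{equation}
The entries of $Z$ missing from $Y_u$ are exactly those of $B_u$ and $C_u$. In particular, $Y_u$ determines $X^0$, $X^n[V-u]$, and $B_v$ for every $v\ne u$. We will bound $\HH(B_u,C_u\mid Y_u)$ from below and from above.

\emph{Step 2: the lower bound.} Apply the chain rule to~\eqref{eq:Y} in the order displayed. The entries $X^0,T_1,\dots,T_{u-1}$ contribute $g(V)+\sum_{w<u}D_w$. For $w>u$, the entries preceding $T_w^{(u)}$ determine $X^w[V-u-w]$. Moreover, $T_w^{(u)}$ and $X^w[V-u-w]$ together make up $X^w[V-u]$. Since $X^w$ has law $P$, the contribution of $T_w^{(u)}$ is at most
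\[
\HH\big(T_w^{(u)}\,\big|\,X^w[V-u-w]\big)=g(V-u)-g(V-u-w)=D_w-S_{uw}.
\]
Subtracting the resulting bound on $\HH(Y_u)$ from~\eqref{eq:HZ} gives
\begin{equation}\label{eq:lower}
\HH(B_u,C_u\mid Y_u)=\HH(Z)-\HH(Y_u)\ \ge\ D_u+\sum_{w>u}S_{uw}.
\end{equation}

\emph{Step 3: the upper bound.} Conditioning reduces entropy, and $X^n$ has law $P$. Hence
\begin{align*}
\HH(C_u\mid Y_u)&\le\HH\big(C_u\,\big|\,X^0,X^n[V-u]\big)
=D_u-\II\big(X^0;X^n\,\big|\,X^n[V-u]\big),\\
\HH(B_u\mid C_u,Y_u)&\le\HH\big(B_u\,\big|\,X^0,X^n,B_1,\dots,B_{u-1}\big).
\end{align*}
Sum over $u$. Use Lemma~\ref{lem:tensor} with $(U,X')=(X^0,X^n)$ for the first line, and the chain rule for the second. This gives
\begin{equation}\label{eq:upper}
\sum_u\HH(B_u,C_u\mid Y_u)\le\sum_uD_u-\II(X^0;X^n)+\HH(B\mid X^0,X^n).
\end{equation}

\emph{Step 4: comparison.} We have $\HH(B\mid X^0,X^n)=\HH(Z)-\HH(X^0,X^n)$ and $\II(X^0;X^n)=2g(V)-\HH(X^0,X^n)$. So~\eqref{eq:lower}, \eqref{eq:upper} and~\eqref{eq:HZ} yield
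\[
\sum_{u<w}S_{uw}\le\HH(B\mid X^0,X^n)-\II(X^0;X^n)=\HH(Z)-2g(V)=\sum_wD_w-g(V).
\]
This is~\eqref{eq:goal}.
\end{proof}

\section*{A.2\quad Proofs of Theorem~\ref{thm:concave} and Corollary~\ref{cor:approx}}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
The edge colours of $G(n,W)$ form a pair system: use an independent uniform $\zeta_{uv}$ to sample from $W(\xi_u,\xi_v)$, and let the singleton coordinates be constant. Here $g(S)=H_{|S|}$. For $n\ge3$, inequality~\eqref{eq:pair} becomes
\[
(n-1)(n-2)H_n+n(n-1)H_{n-2}\le2n(n-2)H_{n-1}.
\]
Dividing by $n(n-1)(n-2)$ gives $\psi_n+\psi_{n-2}\le2\psi_{n-1}$. As $\psi$ is nonnegative and concave on $\NN$, it is nondecreasing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Since $\psi_1=0$, we have $E_1=H_2=h(p)$ and $\sum_{m<n}E_m=2H_n/n$. The second identity is (ii). The $E_m$ are nonincreasing by Theorem~\ref{thm:concave}, and their averages tend to $\HH(W)$ by Theorem~\ref{thm:AJ}. This proves (i). Part (iii) says that $\psi$ lies below the line through $(m,\psi_m)$ and $(m+1,\psi_{m+1})$, which follows from concavity.

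For (iv), note that
\[
\sum_{m<n}\big(E_m-\HH(W)\big)=2R_n/n,
\]
and that the terms are nonnegative and nonincreasing. If $W$ has $k$ blocks, then $R_n$ is the mutual information between the graph and the block labels, so $R_n\le n\log k$. The terms are then summable, and hence $o(1/m)$. If $W$ is not almost everywhere constant, the first term is positive by strict concavity of $h$. Then $R_n/n$ is bounded away from zero for $n\ge2$.
\end{proof}

\setcounter{section}{2}\setcounter{equation}{0}

\section*{B.1\quad Two Lemmas}

The basic nondecreasing concave sequences rise linearly and then stay constant. The first lemma realizes them, up to a small error, with a random table of colours.

\begin{lemma}\label{lem:corner}
For all integers $q,m\ge2$ there is a $q$-coloured graphon $U_{q,m}$, in which each colour is a deterministic function of the two latent variables, such that for every $n\ge1$,
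\[
\Big|\psi_n(U_{q,m})-\tfrac12\min(n-1,m-1)\log q\Big|\le1+2\log\min(n,m).
\]
\end{lemma}

\begin{proof}
Put $L=\frac12(m-1)\log q$ and $k=\lceil m^2e^L\rceil$. A symmetric table $M:[k]^2\to[q]$ defines a coloured graphon: the vertices receive independent uniform labels $z_v\in[k]$, and $uv$ has colour $M(z_u,z_v)$. For every table, $\psi_n\le\frac12(n-1)\log q$ and $\psi_n\le\log k\le L+1+2\log m$. Using the first bound for $n\le m$ and the second for $n>m$ gives the required upper bound.

For the lower bound, choose the entries $M(a,b)$, $a\le b$, independently and uniformly. Let $z,z'$ be independent uniform $m$-tuples, each with distinct entries in $[k]$. Let $G,G'$ be the coloured graphs they induce. Suppose exactly $s$ entries of $z'$ occur in $z$. Then $G'$ reads $\binom m2-\binom s2$ distinct cells of $M$ that $G$ does not read. The probability of such an overlap is at most $\binom ms(m/k)^s$. Since $q^{\binom s2}\le e^{sL}$ for $s\le m$, and $q^{\binom m2}=e^{mL}$,
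\[
\Pr(G=G')\le\sum_{s=0}^m\binom ms\Big(\frac mk\Big)^sq^{\binom s2-\binom m2}
\le e^{-mL}\sum_{s=0}^m\binom ms m^{-s}\le e^{1-mL}.
\]
Fix a table $M$ for which $\Pr(G=G'\mid M)\le e^{1-mL}$, and let $U_{q,m}$ be its graphon.

By Jensen's inequality, the entropy of a distribution is at least minus the logarithm of its collision probability. So, conditionally on its labels being distinct, the $m$-vertex graph has entropy at least $mL-1$. The labels are distinct with probability at least $1-m^2/(2k)\ge1-e^{-L}/2$. Therefore
\[
\psi_m\ge L-\tfrac12Le^{-L}-\tfrac1m\ge L-1.
\]
Theorem~\ref{thm:concave} extends this to all sizes. For $n\ge m$ we have $\psi_n\ge\psi_m\ge L-1$. For $n\le m$, concavity and $\psi_1=0$ give $\psi_n\ge\frac{n-1}{m-1}\psi_m\ge\frac12(n-1)\log q-1$.
\end{proof}

The second lemma approximates a concave sequence by a sum of such pieces, with weights fixed in advance.

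\begin{lemma}\label{lem:sum}
Let $w_1,w_2,\dots$ be positive and summable, with tails $b_j=\sum_{i\ge j}w_i$ satisfying $b_{j+1}/b_j\to1$. Let $f:\NN\to[0,\infty)$ be concave and unbounded, with $f(n)=o(n)$. Then there are integers $t_j\ge0$ such that
\[
\sum_jw_j\min(n,t_j)\sim f(n).
\]
\end{lemma}

\begin{proof}
The increments $d_i=f(i+1)-f(i)$ are positive and nonincreasing. They tend to zero, and their sum diverges. Let $t_j$ be the number of $i$ with $d_i\ge b_j$, and let $J(i)=\min\{j:b_j\le d_i\}$. Then $\min(n,t_j)$ counts the $i\le n$ with $j\ge J(i)$, so
\[
\sum_jw_j\min(n,t_j)=\sum_{i\le n}b_{J(i)}.
\]
We have $J(i)\to\infty$, and $b_{J(i)}\le d_i<b_{J(i)-1}$ for large $i$. Thus $b_{J(i)}\sim d_i$. Since $\sum_i d_i$ diverges, the last sum is asymptotic to $f(n+1)-f(1)\sim f(n)$.
\end{proof}

\section*{B.2\quad Proofs of Theorem~\ref{thm:class} and Corollary~\ref{cor:growth}}

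\begin{proof}[Proof of Theorem~\ref{thm:class}]
Assume (i) and take $f(n)=R_n/n=\psi_n-\frac12(n-1)\theta$. This sequence is nonnegative. It is concave by Theorem~\ref{thm:concave}, and it is $o(n)$ by Theorem~\ref{thm:AJ}. So (ii) holds. Now assume (ii), and write $G_n=G(n,W)$ for the graphon being constructed.

\emph{Case 1: $f$ is bounded.} Then $f(n)\to c$ for some $c>0$. Choose a probability vector $(\pi_1,\dots,\pi_k)$ with positive entries and entropy $c$, and choose $p\in[0,\frac12)$ with $h(p)=\theta$. Split $[0,1]$ into intervals of lengths $\pi_a$. Let $W$ equal $1-p$ on the diagonal squares and $p$ elsewhere, so that $\HH(W)=\theta$.

Let $\tau_v$ be the index of the interval containing $\xi_v$. Then $R_n=nc-\HH(\tau_1,\dots,\tau_n\mid G_n)$. For $m<n$, subadditivity and exchangeability give
\[
\HH(\tau_1,\dots,\tau_n\mid G_n)\le m\log k+n\,\HH(\tau_{m+1}\mid G_{m+1},\tau_1,\dots,\tau_m).
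\]
As $m\to\infty$, the density of edges from vertex $m+1$ to class $a$ concentrates at $1-p$ if $a=\tau_{m+1}$, and at $p$ otherwise. By Fano's inequality, the last conditional entropy tends to zero. Letting $n\to\infty$ and then $m\to\infty$ shows that $R_n\sim cn$.

\emph{Case 2: $f$ is unbounded.}Put $\varepsilon_j=c_0j^{-2}$ and $\sigma=\sum_j\varepsilon_j^2$. Take $c_0>0$ small enough that $\sum_j\varepsilon_j<1$ and $\sigma<1-\theta/\log2$. Choose $p\in[0,\frac12]$ with $(1-\sigma)h(p)=\theta$.

The weights $w_j=\frac12\varepsilon_j^2\log2$ have tails asymptotic to a multiple of $j^{-3}$. Lemma~\ref{lem:sum} therefore provides integers $t_j$ such that, with $x_j=\varepsilon_j\min(n,t_j)$,
\begin{equation}\label{eq:target}
\frac{\log2}{2}\sum_j\varepsilon_jx_j\sim f(n).
\end{equation}
Let $m_j=\lceil\varepsilon_jt_j\rceil+2$. Let $U_j=U_{2,m_j}$ be the graphon of Lemma~\ref{lem:corner}, regarded as $\{0,1\}$-valued. Take disjoint intervals $I_j\subset[0,1]$ of lengths $\varepsilon_j$. Define $W$ to be a rescaled copy of $U_j$ on each $I_j\times I_j$, and to equal $p$ elsewhere. Then $\HH(W)=(1-\sigma)h(p)=\theta$.

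Let $\tau_v=j$ if $\xi_v\in I_j$, and let $\tau_v=0$ if there is no such $j$. Since $\sum_j\varepsilon_j\log(1/\varepsilon_j)<\infty$, conditioning on $\tau_1,\dots,\tau_n$ changes the entropy of $G_n$ by $O(n)$. Given these labels, the subgraphs on the classes $j\ge1$ are independent samples from the $U_j$. The remaining edge indicators are independent Bernoulli$(p)$ variables, independent of these subgraphs. Hence, with $N_j$ binomial with parameters $(n,\varepsilon_j)$ and $H_0=0$,
\[
H_n(W)=\binom n2\theta+\sum_j\EE H_{N_j}(U_j)+O(n).
\]
Let $K_j$ be binomial with parameters $(n-1,\varepsilon_j)$. The identity $\ell\binom n\ell=n\binom{n-1}{\ell-1}$ gives $\EE H_{N_j}(U_j)=n\varepsilon_j\EE\psi_{1+K_j}(U_j)$. Thus
\begin{equation}\label{eq:Rsum}
\frac{R_n(W)}{n}=\sum_j\varepsilon_j\,\EE\psi_{1+K_j}(U_j)+O(1).
\end{equation}

Fix $j$ and write $\mu=(n-1)\varepsilon_j$, $a=m_j-1$ and $y=\min(\mu,a)$. Then $|y-x_j|\le2$. We claim that
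\[
\EE\big|\min(K_j,a)-y\big|\le\sqrt{2y}+2.
\]
If $\mu\le2a$, the left side is at most $\EE|K_j-\mu|\le\sqrt\mu\le\sqrt{2y}$. If $\mu>2a$, it is at most $a\Pr(K_j<a)\le4a/\mu\le2$, by Chebyshev's inequality. In addition, Jensen's inequality gives $\EE\log\min(1+K_j,m_j)\le\log(1+y)\le\sqrt y$. Lemma~\ref{lem:corner} now shows that
\[
\EE\psi_{1+K_j}(U_j)=\frac{\log2}{2}\,x_j+O\big(1+\sqrt{x_j}\big),
\]
with an absolute implied constant.

Substitute this in~\eqref{eq:Rsum}. By~\eqref{eq:target}, the main terms sum to $(1+o(1))f(n)$. By the Cauchy--Schwarz inequality, $\sum_j\varepsilon_j\sqrt{x_j}\le(\sum_j\varepsilon_jx_j)^{1/2}$, so the errors sum to $O(1+\sqrt{f(n)})$. Since $f(n)\to\infty$, we conclude that $R_n(W)\sim nf(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
For necessity, take $f=\psi$ and use Theorem~\ref{thm:concave} together with $H_n\le\binom n2\log2$. For sufficiency, let $s=\lim f(n)/n$. If $s>0$, take the constant graphon $p$ with $h(p)=2s$. If $s=0$, apply Theorem~\ref{thm:class} with $\theta=0$. Both of its constructions then have $p=0$ and are $\{0,1\}$-valued.
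\end{proof}

\section*{B.3\quad Proof of Theorem~\ref{thm:colour}}

\begin{proof}
Necessity follows by taking limits in Theorem~\ref{thm:concave} and in the relations $H_1=0$ and $H_2\le\log q$.

For sufficiency, put $\delta_n=2\big(\frac{a_{n+1}}{n+1}-\frac{a_n}{n}\big)$ for $n<N$, and $\delta_N=0$. The numbers $\lambda_m=\delta_{m-1}-\delta_m$, $2\le m\le N$, are nonnegative and sum to $\delta_1=a_2\le1$. For $n\le N$,
\[
\frac{a_n}{n}=\frac12\sum_{i<n}\delta_i=\frac12\sum_{m=2}^N\lambda_m\min(n-1,m-1).
\]
For each $m$ with $\lambda_m>0$, let $q_m=\lfloor q^{\lambda_m}\rfloor$, which is at least $2$ for large $q$. Sample the models $U_{q_m,m}$ independently on the same vertices, and colour each pair by the tuple of its colours. This uses at most $\prod_m q_m\le q$ colours. It is a coloured graphon model, because finitely many independent uniform variables can be generated from one.

The entropies of the independent models add. The errors in Lemma~\ref{lem:corner} are bounded in terms of $N$ alone, and $\log q_m/\log q\to\lambda_m$. Hence $\psi_n/\log q\to a_n/n$ for every $n\le N$.
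\end{proof}

\setcounter{section}{3}\setcounter{equation}{0}

\section*{C\quad Proof of Theorem~\ref{thm:mix}}

A mixture can store a fixed amount of randomness in its global variable. This gives a different building block.

\begin{lemma}\label{lem:global}
There is an absolute constant $C$ such that, for every integer $t\ge0$, some exchangeable random graph satisfies
\[
\Big|H_n-\min\Big(\binom n2,t\Big)\log2\Big|\le Cn\log n\qquad(n\ge2).
\]
\end{lemma}

\begin{proof}
For $t=0$ take the empty graph. Otherwise let $m\ge2$ be maximal with $d:=\binom m2\le t$, so that $0\le t-d<m$. Put $k=m^4$ and fix vectors $c_{ab}=c_{ba}\in\mathbb F_2^d$ for $a,b\in[k]$. Draw a uniform vector $\gamma\in\mathbb F_2^d$ and, independently, independent uniform labels $z_v\in[k]$. Let the edge indicator of $uv$ be $\langle c_{z_uz_v},\gamma\rangle$. This graph is exchangeable.

Given the labels, the graph on $[m]$ has entropy $(d-r)\log2$, where $r$ is the corank of the $d\times d$ matrix with rows $c_{z_uz_v}$, $u<v\le m$. Suppose for the moment that the $c_{ab}$, $a\le b$, are independent and uniform. If the $m$ labels are distinct, the matrix is uniform. Its kernel then has expected size $1+(2^d-1)2^{-d}\le2$, so its expected corank is at most $1$ by Jensen's inequality. The labels fail to be distinct with probability at most $d/k$. Thus $\EE r\le1+d^2/k\le2$, and we can fix the vectors so that $H_m\ge(d-2)\log2$.

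Deleting one edge indicator lowers entropy by at most $\log 2$. For $n\le m$ we therefore have
\[
\Big(\binom n2-2\Big)\log2\le H_n\le\binom n2\log2.
\]
For $n>m$, the graph is a function of $\gamma$ and the labels, so
\[
(d-2)\log2\le H_n\le d\log2+n\log k\le d\log2+4n\log n.
\]
In this second range $\min(\binom n2,t)=t$ and $0\le t-d<n$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
\emph{Necessity.} Let $G$ be exchangeable, with edge indicators $A_{uv}$, and put $\Delta_n=H_{n+1}-H_n\ge0$. Let $V=[n+1]$. Han's inequality~\cite{han} states that $n$ times the joint entropy of $n+1$ variables is at most the sum of the entropies of their $n$-element subfamilies. Apply it to the edges from vertex $n+2$ to $V$, conditionally on $G[V]$. Then
\begin{align*}
n\Delta_{n+1}&\le\sum_{v\in V}\HH\big((A_{u,n+2})_{u\in V-v}\,\big|\,G[V]\big)\\
&\le\sum_{v\in V}\HH\big((A_{u,n+2})_{u\in V-v}\,\big|\,G[V-v]\big)=(n+1)\Delta_n.
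\end{align*}
The piecewise linear function $\Phi$ with $\Phi(\binom n2)=H_n$ has slopes $\Delta_n/n$, which are therefore nonincreasing. So $\Phi$ is concave, and its slopes are at most $H_2\le\log2$.

\emph{Sufficiency.} Let $s=\lim\Phi(x)/x$. If $s>0$, take the Erd\H{o}s--R\'enyi graph with $h(p)=s$. Suppose that $s=0$. The function $\Phi$ is unbounded because $F$ is. The probabilities $\pi_j=1/(j(j+1))$, $j\ge1$, have tails $1/j$ and finite entropy. Lemma~\ref{lem:sum}, applied to $\Phi$ with $w_j=\pi_j\log2$, gives integers $t_j$ such that
\[
\sum_j\pi_j\min\Big(\binom n2,t_j\Big)\log2\ \sim\ \Phi\Big(\binom n2\Big)\ \sim\ F(n).
\]
Draw an index $J$ from $\pi$, and then draw the graph of Lemma~\ref{lem:global} with $t=t_J$. The result is exchangeable. Conditioning on $J$ changes $H_n$ by at most $\HH(J)<\infty$, and the error in Lemma~\ref{lem:global} is uniform in $t$. Therefore
\[
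H_n=(1+o(1))F(n)+O(n\log n)\sim F(n).\qedhere
\]
\end{proof}

\end{document}
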